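\documentclass[letterpaper, onecolumn, 10 pt, conference]{ieeeconf}
\usepackage{amssymb, amsfonts, mathtools, cite, algpseudocode, algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{\LARGE \bf Memory and Excitation Tradeoffs in State and Parameter Estimation for Analytic Affine Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many episodes of excitation, and how much memory, are needed in the worst case to estimate the state and the parameters of an affine nonlinear system from its output. The systems are real analytic, have $p$ unknown parameters in a box, and admit an analytic contracting observer when the parameters are known. The estimator does not choose the input. It receives bounded, noise-free data that contain $k$ episodes of known length. Each episode determines the parameters with a known Lipschitz margin and follows a dwell time of order $\ell=\ln(1/\varepsilon)$. Accuracy $\varepsilon$ is then attained by a continuous estimator with $O(\ell^{p/k})$ states, and by a digital estimator that retains $O(\ell^{1/(1-\gamma^k)})$ bits between sampling instants, where $\gamma=p/(p+1)$. For every $p$, an explicit stable system shows that both bounds are optimal up to factors independent of $k$ and $\varepsilon$. For that system, no finite number of episodes guarantees exact convergence of a piecewise continuous estimator of finite order. Infinitely many episodes suffice for every system in the class.
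\end{abstract}

\section{Introduction}\label{section:introduction}

Concurrent learning replaces persistent excitation with memory. If the state is measured and the dynamics are linear in the unknown parameters, then one exciting interval and a history stack of fixed size yield exact parameter convergence \cite{Chowdhary2010,Parikh2019}. Output feedback versions are available for linear systems \cite{Katiyar2022}, second-order systems \cite{Kamalapurkar2017}, and systems that can be transformed to produce a linear regression \cite{Pyrkin2019}.

Ogri, Bell, and Kamalapurkar \cite{Ogri2023} address general affine systems with an arbitrary output matrix and no observability condition. They evaluate the regressor along the trajectory of a robust observer and purge the history stack as the state estimates improve. Their theorem gives ultimately bounded parameter errors if the excitation outlasts two purges. A recent extension to one-sided Lipschitz systems also gives ultimate boundedness, with exact convergence when the disturbance and the residual stored in the stack vanish \cite{Taghavifar2026}. These results raise a basic question. If one episode of excitation already determines the parameters, is the need for more episodes a defect of the design or a property of the problem? If it is a property of the problem, how much is each additional episode worth?

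Other general methods do not settle the question. Moving horizon estimators \cite{Schiller2023} store all the data in the horizon. Parameter estimation-based observers exist for general systems \cite{Yi2026}, but their coordinate change depends on the input history and their estimate solves a batch problem. Supervisory observers \cite{Chong2015,Meijer2021} have finite order and zoom in on the parameter, but are analyzed under persistent excitation.

This paper answers the question for real analytic systems that admit an analytic contracting observer for known parameters. Suppose that the data are noise-free and contain $k$ sufficiently separated episodes, each of which determines the $p$ parameters with a known Lipschitz margin. For the worst systems in the class, the smallest error $\varepsilon$ that can be guaranteed without control of the input satisfies
\begin{equation}\label{eq:laws}
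\ln\frac1\varepsilon=\big(\mathit{\Theta}(d)\big)^{k/p}\quad\text{with $d$ continuous states},\qquad
\ln\frac1\varepsilon=\mathit{\Theta}\Big(b^{\,1-\left(\frac{p}{p+1}\right)^k}\Big)\quad\text{with $b$ bits},
\end{equation}
for large $d$ and $b$, with constants independent of $k$. The rates are attained for every system in the class, without a matching condition, a canonical form, or knowledge of when the episodes occur. The lower bounds hold for one explicit system for each $p$, whatever the gains and the computing power of the estimator. Repeated excitation is therefore a requirement of the problem.

The design takes the observer bank and the zooming from \cite{Chong2015}, and purging after a dwell time from \cite{Kamalapurkar2017,Ogri2023}. It adds polynomial interpolation of the monitoring signals. For $k=1$, the exponents in \eqref{eq:laws} are those of the widths and the metric entropy of analytic functions (cf. \cite{DeVore1989,Kolmogorov1959}). The main contribution is the dependence on $k$, and especially its optimality. An argument that exhibits two indistinguishable parameters stops after one episode, because two observers separate them in the next. The proofs below instead preserve a whole cube of indistinguishable parameters, or bound the mutual information, from each episode to the next.

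The closest precedents for the lower bounds appear to be the nonexistence of finite-dimensional filters \cite{Hazewinkel1983}, the tradeoff between passes and storage in selection \cite{Munro1980}, round elimination in communication complexity \cite{Miltersen1998}, and memory bounds in statistical estimation \cite{Sharan2019,Berg2023}. Those works concern different problems, and their results are not used here.

Section~\ref{section:problem} formulates the problem. Sections~\ref{section:state} and~\ref{section:parameter} develop the estimators, and Section~\ref{section:stability} bounds their errors. Section~\ref{section:lower} proves the matching lower bounds, and Section~\ref{section:conclusion} gives concluding remarks.

\section{Problem Formulation}\label{section:problem}

Consider the system
\begin{equation}\label{eq:plant}
\dot x=f(x,\theta,u)\coloneqq Y(x)\theta+f_0(x)+g(x)u,\qquad y=Cx+w,
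\end{equation}
with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$, output $y\in\mathbb R^q$, noise $w$, and unknown parameter $\theta\in\Theta\coloneqq[0,1]^p$. Any other box reduces to $\Theta$ by an affine change of parameters. A \emph{run} is a solution on $[0,\infty)$, with measurable $u$ and $w$, such that $x(t)\in\mathcal C$, $u(t)\in\mathcal U$, $y(t)\in\mathcal Y$, and $\|w(t)\|\le\overline w$. The sets $\mathcal C$, $\mathcal U$, and $\mathcal Y$ are known and compact, $\mathcal C$ is convex, and $\overline w\geq0$ is known. The initial state is unknown.

\begin{assumption}\label{ass:analytic}
The functions $Y$, $f_0$, and $g$ are real analytic on a neighborhood of a compact convex set $\mathcal D$ whose interior contains $\mathcal C$.
\end{assumption}

\begin{assumption}\label{ass:observer}
There exist a map $F$, real analytic on a neighborhood of $\mathcal C\times\Theta\times\mathcal U\times\mathcal Y$, a symmetric positive definite matrix $P$, and constants $\alpha,K_F>0$ such that, on this product set,
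\begin{gather}
\|F(\hat x,\vartheta,u,y)-f(\hat x,\vartheta,u)\|\le K_F\|y-C\hat x\|,\label{eq:injection}\\
P\frac{\partial F}{\partial\hat x}+\frac{\partial F}{\partial\hat x}^{\mathsf T}P\le-2\alpha P.\label{eq:lmi}
\end{gather}
The set $\mathcal C$ is forward invariant for $\dot{\hat x}=F(\hat x,\vartheta,u,y)$ for all $\vartheta\in\Theta$ and all measurable $(u,y)$ with values in $\mathcal U\times\mathcal Y$.
\end{assumption}

\begin{remark}
Condition \eqref{eq:injection} says that $F$ is a copy of the model with output injection. Condition \eqref{eq:lmi} is the differential form of the quadratic Lyapunov inequality that multiplier matrix designs such as \cite{Ogri2023} aim to certify. If \eqref{eq:lmi} holds for all $\hat x\in\mathbb R^n$, then every sufficiently large sublevel set of $\hat x^{\mathsf T}P\hat x$ is invariant.
\end{remark}

Under output feedback, a full rank history stack does not imply identifiability. For example, every stack is full rank for $\dot x_1=-x_1+u$, $\dot x_2=-x_2+\theta$, $y=x_1$. Excitation is therefore defined through the output. Fix $T>0$ and $\mu>0$.

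\begin{definition}\label{def:episode}
An interval $[t,t+T]$ is an \emph{episode} of a run if
\begin{equation}\label{eq:episode}
\int_t^{t+T}\|Cx(\tau)-Cx'(\tau)\|^2d\tau\ge\mu^2\|\vartheta-\theta\|_\infty^2
\end{equation}
for every $\vartheta\in\Theta$ and every solution $x':[t,t+T]\to\mathcal D$ of $\dot x'=f(x',\vartheta,u)$. A run has \emph{$k$ episodes with dwell time $\mathcal T$} if it has episodes starting at times $t_1,\dots,t_k$ with $t_1\ge\mathcal T$ and $t_{j+1}\ge t_j+T+\mathcal T$.
\end{definition}

With unlimited memory, one episode determines $\theta$ with an error proportional to the noise. The following definition specifies what limited memory means. Time is measured in sampling periods.

\begin{definition}\label{def:estimator}
An \emph{estimator} consists of a memory set $\mathcal Z$, an initial value $z_0\in\mathcal Z$, and maps
\begin{equation}\label{eq:estimator}
z_{i+1}=\Phi_i\big(z_i,(u,y)|_{[i,i+1)}\big),\qquad(\hat x_i,\hat\theta_i)=\Psi_i(z_i),\qquad i=0,1,\dots
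\end{equation}
It is \emph{continuous of order $d$} if $\mathcal Z\subset\mathbb R^d$ and each $\Phi_i$ is continuous, with the supremum norm on the data. It is \emph{piecewise continuous of order $d$} if $\mathcal Z\subset\mathbb R^d$ and the domain of each $\Phi_i$ is a countable union of relatively closed sets, on each of which $\Phi_i$ is continuous. It is \emph{digital with $b$ bits} if $\mathcal Z$ has at most $2^b$ elements and each $\Phi_i$ is Borel measurable.
\end{definition}

\begin{remark}
Forward complete, locally Lipschitz differential equations driven by $(u,y)$ define continuous estimators. Adding a history stack that is updated at sampling instants, by threshold tests on continuous quantities, gives a piecewise continuous estimator. Only the information carried from one sampling period to the next is counted. The clock and the computation within a period are free.
\end{remark}

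The objective is to find the smallest error that can be guaranteed with $k$ episodes and a given memory. Below, $c$ and $K$, with or without subscripts, are positive constants that depend only on the system, the observer, the sets above, $T$, and $\mu$. Those without subscripts may change from line to line. Let
\[
\gamma\coloneqq\frac p{p+1},\qquad\Lambda(r)\coloneqq1+\ln\frac1r\quad(0<r\le1),\qquad\Lambda(0)\coloneqq\infty .
\]

\section{State Estimator}\label{section:state}

Write $\|e\|_P=(e^*Pe)^{1/2}$. Suppose that two curves in $\mathcal C$ satisfy $\dot x_1=F(x_1,\vartheta,u,y)$ and $\dot x_2=F(x_2,\vartheta,u,y)+e$, where $\vartheta$ may depend on time. Integrating \eqref{eq:lmi} along the segment between them gives
\begin{equation}\label{eq:contraction}
\|x_1(t)-x_2(t)\|_P\le \mathrm e^{-\alpha(t-s)}\|x_1(s)-x_2(s)\|_P+\frac1\alpha\sup_{[s,t]}\|e\|_P .
\end{equation}
Fix $x^\circ\in\mathcal C$. The state estimate is generated by
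\begin{equation}\label{eq:stateEstimate}
\dot{\hat x}=F(\hat x,\hat\theta_i,u,y),\quad t\in[i,i+1),\qquad\hat x(0)=x^\circ,\qquad\hat x_i=\hat x(i).
\end{equation}
By \eqref{eq:injection}, the true state satisfies the same equation up to an error of at most $K(\overline w+\|\hat\theta_i-\theta\|)$. Hence
\begin{equation}\label{eq:stateBound}
\limsup_{i\to\infty}\|x(i)-\hat x_i\|\le K\Big(\overline w+\limsup_{i\to\infty}\|\hat\theta_i-\theta\|_\infty\Big).
\end{equation}

The parameter estimator uses copies of the observer with frozen parameters. Let $\hat x_s(t;\vartheta)$ be the solution of $\dot{\hat x}=F(\hat x,\vartheta,u,y)$ that starts from $x^\circ$ at an integer time $s$. With $J\coloneqq\lceil T\rceil+1$, define the monitoring signals
\begin{equation}\label{eq:monitor}
E_{s,i}(\vartheta)\coloneqq\int_{i-J}^i\|y(t)-C\hat x_s(t;\vartheta)\|^2dt,\qquad i\ge s+J .
\end{equation}

\begin{lemma}\label{lem:monitor}
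Under Assumptions~\ref{ass:analytic} and~\ref{ass:observer}, every run satisfies $\sqrt{E_{s,i}(\theta)}\le K(\mathrm e^{-\alpha(i-J-s)}+\overline w)$. If $[i-J,i]$ contains an episode, then $\|\vartheta-\theta\|_\infty\le K\big(\sqrt{E_{s,i}(\vartheta)}+\overline w\big)$ for all $\vartheta\in\Theta$.
\end{lemma}
\begin{proof}
By \eqref{eq:injection}, $\dot x=F(x,\theta,u,y)+e$ with $\|e\|\le K_F\overline w$. The first claim follows from \eqref{eq:contraction}.

For the second claim, let $x'$ solve $\dot x'=f(x',\vartheta,u)$ and agree with $\hat x_s(\cdot\,;\vartheta)$ at the start of the episode. By \eqref{eq:injection} and Gr\"onwall's inequality, $\|x'-\hat x_s(\cdot\,;\vartheta)\|\le K\sqrt{E_{s,i}(\vartheta)}$ during the episode, for as long as $x'$ stays in $\mathcal D$. If this bound is less than the distance from $\mathcal C$ to the boundary of $\mathcal D$, then $x'$ stays in $\mathcal D$, and \eqref{eq:episode} and the triangle inequality give the claim. Otherwise $E_{s,i}(\vartheta)\ge c$, and the claim holds because $\Theta$ is bounded.
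\end{proof}

Contraction also makes the monitoring signals analytic in the parameter, uniformly in time.

\begin{lemma}\label{lem:holomorphic}
Under Assumption~\ref{ass:observer}, there exists $\varrho\in(0,1]$, independent of $s$, $i$, and the data, such that $E_{s,i}$ extends holomorphically to $\{\vartheta\in\mathbb C^p:\operatorname{dist}_\infty(\vartheta,\Theta)<\varrho\}$, with $|E_{s,i}|\le K$.
\end{lemma}
\begin{proof}
The map $F$ extends holomorphically, with bounded first and second derivatives, to a complex neighborhood of $\mathcal C\times\Theta\times\mathcal U\times\mathcal Y$. Let $\vartheta_0\in\Theta$, $\|\vartheta-\vartheta_0\|_\infty<\varrho$, and $e=\hat x_s(\cdot\,;\vartheta)-\hat x_s(\cdot\,;\vartheta_0)$. Expand $F$ about the real trajectory $\hat x_s(\cdot\,;\vartheta_0)$, which stays in $\mathcal C$. The Jacobian along it is real, so \eqref{eq:lmi} also applies to complex vectors. While $e$ and $\varrho$ are small,
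\[
\tfrac{d}{dt}\|e\|_P\le-\alpha\|e\|_P+K(\|e\|_P^2+\varrho),\qquad e(s)=0 .
\]
Choose a small $\delta_0$ with $K\delta_0\le\alpha/2$, and then a small $\varrho$ with $K\varrho<\alpha\delta_0/2$. Then $\|e\|_P<\delta_0$ for all $t\ge s$. The solution thus exists for all time, is uniformly bounded, and depends holomorphically on $\vartheta$. Writing the integrand in \eqref{eq:monitor} as a sum of squares, without conjugation, gives the extension.
\end{proof}

\section{Parameter Estimator Design}\label{section:parameter}

The estimator maintains an enclosure $[\underline\theta,\overline\theta]\subset\Theta$, initially equal to $\Theta$, and reports its midpoint as $\hat\theta$. The \emph{width} of the enclosure is $\|\overline\theta-\underline\theta\|_\infty$. The purging times are integers $0=s_0<s_1<\cdots$, fixed in advance, with $s_{j+1}-s_j\ge J$.

At time $s_j$, bank $j$ is started. If $r$ is the current width, the bank is assigned the cube
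\[
\mathcal B=\theta^\circ+[0,r]^p,\qquad\theta^\circ_l=\min\{\underline\theta_l,1-r\},
\]
which lies in $\Theta$ and contains the enclosure. Its nodes are the points $\theta^\circ+r\omega$, where $\omega$ ranges over the tensor Chebyshev grid of degree $N\ge1$ in $[0,1]^p$. For each of these $(N+1)^p$ nodes $\vartheta$, the bank stores $\hat x_{s_j}(\cdot\,;\vartheta)$ and the integrals of the squared output error over the last $J$ sampling periods.

Bank $j$ is \emph{active} at the integer times $i$ with $s_{j+1}\le i-J<s_{j+2}$, and it is purged at time $s_{j+3}$. At most three banks exist at once. For the active bank, let $\hat E$ be the tensor polynomial interpolant, in $\omega$, of the stored values of $E_{s_j,i}$. Define
\begin{equation}\label{eq:residual}
R(\vartheta)\coloneqq\sqrt{\max\{\hat E(\vartheta),0\}},\qquad
\delta\coloneqq \mathrm e^{-c_1N\Lambda(r)}+\mathrm e^{-\alpha(s_{j+1}-s_j)}+\overline w,\qquad c_1\coloneqq\varrho/8 .
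\end{equation}

There are two versions of the estimator. In the \emph{continuous version}, $N$ is fixed and nothing is rounded. The \emph{digital version} has an integer design parameter $\beta\ge2$ and differs as follows.
\begin{itemize}
\item The corners of the enclosure are rounded outward to multiples of $2^{1-\beta}$. The width is redefined as $\max\{\|\overline\theta-\underline\theta\|_\infty,2^{1-\beta}\}$, so that $\Lambda(r)\le\beta$.
\item A bank of width $r$ uses the degree and the precision
\begin{equation}\label{eq:degree}
N=\big\lfloor(\beta/\Lambda(r))^{1/(p+1)}\big\rfloor\ge1,\qquad\kappa=\lceil N\Lambda(r)\rceil .
\end{equation}
At each sampling instant, its observer states are rounded to a fixed $2^{-\kappa}$-net of $\mathcal C$ with at most $K2^{n\kappa}$ points, and its new integrals are rounded to multiples of $2^{-\kappa}$.
\item The state of \eqref{eq:stateEstimate} is rounded in the same way to a $2^{-\beta}$-net of $\mathcal C$.
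\end{itemize}
As the enclosure shrinks, the digital version thus uses fewer observers and stores each more precisely.

\begin{lemma}\label{lem:interpolation}
Under Assumptions~\ref{ass:analytic} and~\ref{ass:observer}, there exists $K_1$ with the following property in both versions. If the cube $\mathcal B$ of the bank active at time $i$ contains $\theta$, then $R(\theta)\le K_1\delta$. If $[i-J,i]$ also contains an episode, then $\|\vartheta-\theta\|_\infty\le K_1(R(\vartheta)+\delta)$ for all $\vartheta\in\mathcal B$.
\end{lemma}
\begin{proof}
Two facts about Chebyshev interpolation of degree $N$ on $[-1,1]$ are used \cite[Theorems~8.2 and~15.2]{Trefethen2013}. If a function is holomorphic and bounded by $A$ inside the Bernstein ellipse with parameter $\rho>1$, then its interpolation error is at most $4A\rho^{-N}/(\rho-1)$. The Lebesgue constant is at most $1+\frac2\pi\ln(N+1)\le N+1$.

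If $r=0$, interpolation is exact. Otherwise take $\rho=1+\varrho/r$. The ellipse lies within distance $\rho-1$ of $[-1,1]$, so Lemma~\ref{lem:holomorphic} applies in each coordinate after rescaling. Also $\rho-1\ge\varrho$ and $\ln\rho\ge\varrho\ln(1+1/r)\ge\varrho\Lambda(r)/2$. Interpolating one coordinate at a time, the error for exact node values is at most
\[
K(N+1)^{p}\mathrm e^{-\varrho N\Lambda(r)/2}\le K\mathrm e^{-2c_1N\Lambda(r)} .
\]
In the digital version, \eqref{eq:contraction} shows that rounding errors accumulate as a geometric series. The stored node values are therefore within $K2^{-\kappa}$ of the exact ones. This adds at most $K(N+1)^p2^{-N\Lambda(r)}\le K\mathrm e^{-2c_1N\Lambda(r)}$ to the error, since $2c_1\le1/4$.

In both versions, $|R-\sqrt{E_{s_j,i}}|\le K\mathrm e^{-c_1N\Lambda(r)}$ on $\mathcal B$. Since $i-J-s_j\ge s_{j+1}-s_j$, Lemma~\ref{lem:monitor} completes the proof.
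\end{proof}

Lemma~\ref{lem:interpolation} motivates the update law
\begin{equation}\label{eq:update}
\begin{aligned}
\overline\theta_l&\gets\min\Big\{\overline\theta_l,\ \max_{\vartheta\in\mathcal B}\big(\vartheta_l-K_1R(\vartheta)\big)+K_1^2\delta\Big\},\\
\underline\theta_l&\gets\max\Big\{\underline\theta_l,\ \min_{\vartheta\in\mathcal B}\big(\vartheta_l+K_1R(\vartheta)\big)-K_1^2\delta\Big\},
\end{aligned}
\qquad l=1,\dots,p,
\end{equation}
with the results clipped to $[0,1]$. Algorithm~\ref{algo:estimator} summarizes the design. It never tests whether an episode has occurred.

\begin{algorithm}
\caption{One step of the estimator, ending at time $i$. The digital version rounds after lines 1 and 3.}\label{algo:estimator}
\begin{algorithmic}[1]
\State integrate \eqref{eq:stateEstimate} and all existing banks over $[i-1,i]$
\If{some bank is active at time $i$}
\State form $R$ and $\delta$ from \eqref{eq:residual} and apply \eqref{eq:update}
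\EndIf
\If{$i=s_j$ for some $j$}
\State purge bank $j-3$, if it exists, and start bank $j$ on the current enclosure
\EndIf
\State $\hat\theta_i\gets(\underline\theta+\overline\theta)/2$
\end{algorithmic}
\end{algorithm}

The branches in Algorithm~\ref{algo:estimator} depend only on the clock. The extrema in \eqref{eq:update} are extrema of jointly continuous functions over $\omega\in[0,1]^p$. The continuous version is therefore continuous in the sense of Definition~\ref{def:estimator}, and its order is at most
\begin{equation}\label{eq:order}
3\big((N+1)^p(n+J)+p+1\big)+2p+n\le K_2N^p .
\end{equation}
In the digital version, the nodes of a bank occupy at most $K(N+1)^p\kappa\le KN^{p+1}\Lambda(r)\le K\beta$ bits, by \eqref{eq:degree}. The cubes, the enclosure, and the state estimate occupy at most $K\beta$ bits. After enlarging $K_2$, the total is at most $K_2\beta$ bits.

\section{Stability Analysis}\label{section:stability}

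The following lemma describes the effect of one episode.

\begin{lemma}\label{lem:step}
Under Assumptions~\ref{ass:analytic} and~\ref{ass:observer}, on every run the enclosure always contains $\theta$, and its width is nonincreasing. If a bank is active at time $i$ and $[i-J,i]$ contains an episode, then the width after the update is at most $K_3\delta$ in the continuous version, and at most $K_3\delta+2^{2-\beta}$ in the digital version, where $K_3=2(K_1+K_1^2)$.
\end{lemma}
\begin{proof}
Suppose that all earlier enclosures contain $\theta$. Then $\theta\in\mathcal B$. Taking $\vartheta=\theta$ in \eqref{eq:update} and using $R(\theta)\le K_1\delta$ shows that the new enclosure contains $\theta$. It lies in the old enclosure, also after outward rounding, since the old corners are on the grid.

If $[i-J,i]$ contains an episode, then $\vartheta_l-K_1R(\vartheta)\le\theta_l+K_1\delta$ on $\mathcal B$. Hence $\overline\theta_l\le\theta_l+(K_1+K_1^2)\delta$ before rounding. The bound on $\underline\theta_l$ is symmetric.
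\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:analytic} and~\ref{ass:observer}, there exist $c,K>0$ such that the following holds for all $d,b,\mathcal T\ge K$. There exist a continuous estimator of order $d$ and a digital estimator with $b$ bits such that, for every $k\ge1$ and every run that has $k$ episodes with dwell time $\mathcal T$,
\[
\|\hat\theta_i-\theta\|_\infty\le\varepsilon_k\quad\text{for all }i\ge t_k+T,\qquad\limsup_{i\to\infty}\|x(i)-\hat x_i\|\le K\varepsilon_k,
\]
where
\begin{equation}\label{eq:upper}
\varepsilon_k=K\big(\mathrm e^{-\alpha\mathcal T/3}+\overline w\big)+
\begin{cases}
\exp\big(-(cd)^{k/p}\big)&\text{for the continuous estimator},\\
\exp\big(-c\,b^{1-\gamma^k}\big)&\text{for the digital estimator}.
\end{cases}
\end{equation}
The estimators do not depend on $k$ or on the times of the episodes.
\end{theorem}
\begin{proof}
Let $\mathcal T\ge3J+9$, $\tau=\lfloor\mathcal T/3\rfloor$, $s_j=j\tau$, and $\chi=\mathrm e^{-\alpha\tau}+\overline w$. Put $i_j=\lceil t_j+T\rceil$. Then $t_j-2<i_j-J\le t_j$, so $[i_j-J,i_j]$ contains the $j$th episode. A bank is active at time $i_j$, and it was started later than $i_j-J-2\tau>t_j-\mathcal T+1$. For $j\ge2$, this time is later than $i_{j-1}$.

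Let $r_j$ be the width after the update at time $i_j$, and let $r_0=1$. The bank active at time $i_j$ then has width at most $r_{j-1}$. By Lemma~\ref{lem:step}, the parameter error is at most $r_k$ from time $i_k$ on.

For the continuous version, take $N=\lfloor(d/K_2)^{1/p}\rfloor$. Lemma~\ref{lem:step} gives
\[
r_j\le K_3\big(\mathrm e^{-c_1N\Lambda(r_{j-1})}+\chi\big).
\]
If $\chi$ is the larger term for some $j\le k$, then $r_k\le r_j\le2K_3\chi$. Otherwise, for $d$ so large that $c_1N\ge2\ln(2K_3)$, every step satisfies $\ln(1/r_j)\ge\frac12c_1N\Lambda(r_{j-1})$. Hence $\ln(1/r_k)\ge(c_1N/2)^k\ge(cd)^{k/p}$.

For the digital version, take $\beta=\lfloor b/K_2\rfloor$. By \eqref{eq:degree}, a bank of width $r$ satisfies $N\Lambda(r)\ge\frac12\Lambda(r)^\gamma\beta^{1-\gamma}$. Since $\Lambda(r)^\gamma\beta^{1-\gamma}\le\beta$, the term $2^{2-\beta}$ in Lemma~\ref{lem:step} can be absorbed. Thus, for some $c_2\in(0,1]$ and $K_4$,
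\[
r_j\le K_4\big(\exp(-2c_2\Lambda(r_{j-1})^\gamma b^{1-\gamma})+\chi\big).
\]
Let $b$ be so large that $c_2b^{1-\gamma}\ge\ln(2K_4)$. As before, either $r_k\le2K_4\chi$, or every step satisfies $\ln(1/r_j)\ge c_2\Lambda(r_{j-1})^\gamma b^{1-\gamma}$. In the second case, induction from $\Lambda(r_0)=1$ gives
\[
\ln(1/r_j)\ge c_2\big(c_2^{p+1}b^{1-\gamma^{j-1}}\big)^\gamma b^{1-\gamma}=c_2^{p+1}b^{1-\gamma^j}.
\]
The state bound follows from \eqref{eq:stateBound}. In the digital version, rounding adds $K2^{-\beta}\le K\mathrm e^{-cb}$ to that bound, which is absorbed in $K\varepsilon_k$.
\end{proof}

\begin{theorem}\label{thm:persistent}
Under Assumptions~\ref{ass:analytic} and~\ref{ass:observer}, with $\overline w=0$, there exists a continuous estimator of finite order such that $\hat\theta_i\to\theta$ and $x(i)-\hat x_i\to0$ on every run that has episodes at arbitrarily late times.
\end{theorem}
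\begin{proof}
Take $s_j=Jj^2$, and fix $N$ with $c_1N\ge1$ and $K_3\mathrm e^{-c_1N}<1$. The width decreases to a limit $r_\infty\le1$. Along the episodes, the starting time of the active bank and its settling time $s_{j+1}-s_j$ tend to infinity. Lemma~\ref{lem:step} gives $r_\infty\le K_3\mathrm e^{-c_1N}r_\infty^{c_1N}$, so $r_\infty=0$. The state error converges by \eqref{eq:stateBound}.
\end{proof}

\section{Lower Bounds}\label{section:lower}

This section shows that the rates in \eqref{eq:upper} cannot be improved for any $k$. The measurements are noise-free, and the estimator may know the initial state and the times of the episodes. All constants depend only on $p$.

\subsection{A Stable System That Is Hard to Identify}

Consider the system with states $v,\zeta,\xi,\eta\in\mathbb R^p$ and inputs $u_1,u_2\in[-1,1]^p$ and $u_3\in[-1,1]$ given by
\begin{equation}\label{eq:hard}
\begin{aligned}
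\dot v&=-av+u_1,&\dot\zeta&=-a\zeta+\diag(v)\theta,\\
\dot\xi&=-a\xi+\zeta+\psi(\zeta)u_2,\qquad&\dot\eta&=-a\eta+u_3\xi,
\end{aligned}
\qquad y=(v,\eta),\qquad\psi(\zeta)=\prod_{l=1}^p\frac1{1-\zeta_l}.
\end{equation}
It has the form \eqref{eq:plant}. Let $\mathcal C=[-\frac14,\frac14]^{4p}$, $\mathcal D=[-\frac12,\frac12]^{4p}$, and $\mathcal Y=C\mathcal C$. The vector field is $-ax$ plus terms that, together with their Jacobians, are bounded on $\mathcal D$ independently of $a$. Fix $a$ so large that $\mathcal C$ is invariant and \eqref{eq:lmi} holds with $F=f$, $P=\mathbb I$, and $\alpha=1$. Assumptions~\ref{ass:analytic} and~\ref{ass:observer} then hold.

The input will describe a function of $\theta$ while $\xi$ is hidden from the output. The value of that function is revealed only afterward, so the estimator has to remember the function before it knows where to evaluate it. The next lemma shows that a rich family of functions can be described in fixed time with bounded inputs. Let $\mathcal P_N$ be the space of real polynomials in $p$ variables of degree less than $N$ in each variable. Its dimension is $N^p$.

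\begin{lemma}\label{lem:program}
There exist $K_5,\mu_0>0$ such that the following holds for each $N\in\{2,4,8,\dots\}$. Let $\mathcal Q_N$ be the set of $Q\in(\mathcal P_N)^p$ whose coefficients are at most $\mathrm e^{-K_5N}$ in absolute value. There exist a diagonal matrix $\Gamma$ with diagonal entries in $(0,1]$, a polynomial $\Pi$ with $0<\Pi\le1$ on $\Theta$, and admissible inputs $u^Q$ on $[0,3)$, for $Q\in\mathcal Q_N$, with these properties.
\begin{enumerate}
\item On $[0,1)\cup[2,3)$, $u_1=u_2=0$ and $u_3=1$. On $[1,2)$, $u_3=0$, $u_1$ is independent of $Q$, and $u_2$ is linear in $Q$.
\item If $v(0)=\zeta(0)=0$, then $v$ is independent of $\theta$ and $Q$, $v=\zeta=0$ on $[0,1]\cup[2,3]$, and
\begin{equation}\label{eq:G}
\xi(2)=\mathrm e^{-a}\xi(1)+G_Q(\theta),\qquad G_Q(\theta)\coloneqq\Gamma\theta+\frac{Q(\theta)}{\Pi(\theta)} .
\end{equation}
\item If $v(0)=\zeta(0)=0$, then $[0,3]$ is an episode with $T=3$ and $\mu=\mu_0$, for every $\theta\in\Theta$.
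\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The scanning curve.} The construction is a smooth, truncated form of Schoenberg's curve \cite{Schoenberg1938}. Let $N=2^\nu$, $B=2^{p+1}+1$, and $\lambda=1/(2B^2)$. Fix a smooth $1$-periodic map $\varphi:\mathbb R\to[0,1]^p$ that vanishes near the integers and equals the $j$th element of $\{0,1\}^p$ on $[(2j-1)/B,2j/B]$, for $j=1,\dots,2^p$. Define
\[
\sigma(t)=\sigma_0\sum_{i=1}^\nu\lambda^i\varphi(B^{i-1}t)\quad\text{for }t\in[1,2],\qquad\sigma(t)=0\quad\text{otherwise}.
\]
The curve is smooth, and its $C^2$ norm is at most $K\sigma_0$, uniformly in $\nu$. Fix $\sigma_0\in(0,\frac14]$ so small that $u_1\coloneqq\ddot\sigma+2a\dot\sigma+a^2\sigma$ is admissible. If $v(0)=\zeta(0)=0$, then $v=\dot\sigma+a\sigma$ and $\zeta=\diag(\sigma)\theta$.

Let $S=\{\sigma_0\sum_{i=1}^\nu\epsilon_i\lambda^i:\epsilon_i\in\{0,1\}\}\subset[0,\frac14]$, a set of $N$ points. Prescribing odd values for the first $\nu$ base-$B$ digits of $t-1$ prescribes every term of $\sigma(t)$. For each $\mathbf s\in S^p$, there is therefore an interval $I_{\mathbf s}\subset[1,2]$ of length $B^{-\nu}$ on which $\sigma=\mathbf s$.

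For $s\in S$, exactly $2^{\nu-i}$ points of $S$ first differ from $s$ in the digit $\epsilon_i$. Each is at distance at least $\sigma_0\lambda^i/2$ from $s$. Hence
\begin{equation}\label{eq:cantor}
\prod_{s'\in S\setminus\{s\}}|s-s'|\ge\prod_{i=1}^\nu(\sigma_0\lambda^i/2)^{2^{\nu-i}}\ge(\sigma_0\lambda^2/2)^N .
\end{equation}

\emph{The input $u_2$.} Apply Lagrange interpolation on $S$ to $z^{N-1-j}$, for $0\le j<N$, and substitute $z=1/t$. The result is
\[
\frac{t^j}{\prod_{s\in S}(1-st)}=\sum_{s\in S}\frac{s^{N-1-j}}{\prod_{s'\ne s}(s-s')}\,\frac1{1-st}.
\]
Set $\Pi(\vartheta)=\prod_{l=1}^p\prod_{s\in S}(1-s\vartheta_l)$, which lies in $[(3/4)^{pN},1]$ on $\Theta$. Taking products of the identity over the coordinates gives
\[
\frac{Q(\vartheta)}{\Pi(\vartheta)}=\sum_{\mathbf s\in S^p}q_{\mathbf s}\,\psi(\diag(\mathbf s)\vartheta),
\]
where $q_{\mathbf s}\in\mathbb R^p$ is linear in $Q$. By \eqref{eq:cantor}, $\|q_{\mathbf s}\|_\infty\le \mathrm e^{(K-K_5)N}$, with $K$ independent of $K_5$.

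Let $u_2(t)=B^\nu \mathrm e^{a(2-t)}q_{\mathbf s}$ on $I_{\mathbf s}$, let $u_2=0$ elsewhere, and let $u_3$ be as in the first property. Variation of constants gives \eqref{eq:G} with
\[
\Gamma=\int_1^2\mathrm e^{-a(2-t)}\diag(\sigma(t))\,dt .
\]
The diagonal entries of $\Gamma$ lie between $c_3\coloneqq \mathrm e^{-a}\sigma_0\lambda/B$ and $1$. Both $\sup\|u_2\|_\infty$ and the Lipschitz constant of $Q/\Pi$ on $\Theta$, in the maximum norm, are at most $\mathrm e^{(K-K_5)N}$. Choose $K_5$ so that both are at most $c_3/2$. Then the input is admissible, and
\begin{equation}\label{eq:bilip}
\|G_Q(\vartheta)-G_Q(\theta)\|_\infty\ge\tfrac12c_3\|\vartheta-\theta\|_\infty .
\end{equation}

\emph{The episode property.} Let $(v',\zeta',\xi',\eta')$ be a solution in $\mathcal D$ with parameter $\vartheta$, and let $e$ be the $L^2$ norm of the output difference on $[0,3]$. The difference $v'-v$ is a constant vector times $\mathrm e^{-at}$, so it is uniformly $O(e)$. Put $\tilde\zeta=\zeta'-\diag(\sigma)\vartheta$, $\tilde\xi=\xi'-\xi$, and $\tilde\eta=\eta'-\eta$. Then $\dot{\tilde\zeta}=-a\tilde\zeta+O(e)$ on $[0,3]$. For $t_0\in\{0,2\}$ and $t\in[0,1]$, it follows that
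\[
\tilde\eta(t_0+t)=\mathrm e^{-at}\big(\tilde\eta(t_0)+t\,\tilde\xi(t_0)+\tfrac12t^2\tilde\zeta(t_0)\big)+O(e).
\]
The functions $\mathrm e^{-at}$, $t\mathrm e^{-at}$, and $t^2\mathrm e^{-at}$ are linearly independent, so $\tilde\zeta(0)$, $\tilde\xi(0)$, and $\tilde\xi(2)$ are $O(e)$. Hence $\tilde\zeta=O(e)$ throughout, and $\tilde\xi(1)=O(e)$. Since $\psi$ is Lipschitz on $[-\frac12,\frac12]^p$,
\[
\tilde\xi(2)=\mathrm e^{-a}\tilde\xi(1)+G_Q(\vartheta)-G_Q(\theta)+O(e).
\]
By \eqref{eq:bilip}, $\|\vartheta-\theta\|_\infty\le Ke$, with $K$ independent of $N$ and $Q$.
\end{proof}

From now on, $T=3$ and $\mu=\mu_0$. Fix any integers $t_1,\dots,t_k\ge0$ with $t_{j+1}\ge t_j+3$, so that every dwell time is covered. Start \eqref{eq:hard} from the origin. Given degrees $N_j$ and polynomials $Q_j\in\mathcal Q_{N_j}$, apply $u^{Q_j}(t-t_j)$ on $[t_j,t_j+3)$ and zero input elsewhere. By Lemma~\ref{lem:program}, the resulting run has episodes at $t_1,\dots,t_k$. For a given estimator, define
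\[
Z_j=z_{t_j+2},\qquad V_j=G_{Q_j}(\theta),\qquad H_j=(Z_1,V_1,\dots,Z_j,V_j),
\]
with $H_0$ empty.

Regard the degrees as fixed. Since $u_3=0$ on $[t_j+1,t_j+2)$, the output before time $t_j+2$ depends only on $V_1,\dots,V_{j-1}$. The output after time $t_k+2$ depends only on $V_1,\dots,V_k$. The input depends on $Q_j$ only through $u_2$ on $[t_j+1,t_j+2)$. Consequently,
\begin{equation}\label{eq:transcript}
Z_j\text{ is a function of }(H_{j-1},Q_j),\qquad z_i\text{ is a function of }H_k\text{ for each }i\ge t_k+2 .
\end{equation}
For fixed $H_{j-1}$, the map $Q_j\mapsto Z_j$ is the composition of $\Phi_{t_j+1}$ with a continuous affine map.

\subsection{Digital Estimators}

The bound for digital estimators holds on average, over inputs that are chosen without knowledge of the estimator. Let $h$ denote differential entropy, $I$ mutual information, and $D$ relative entropy, all in nats. The proof uses their chain rules and the Donsker--Varadhan inequality \cite{Polyanskiy2025},
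\begin{equation}\label{eq:DV}
\mathbb E_\pi[\phi]\le D(\pi\|\pi_0)+\ln\mathbb E_{\pi_0}[\mathrm e^\phi],
\end{equation}
which holds for probability measures $\pi,\pi_0$ and measurable $\phi$ bounded below.

The next lemma shows that $b$ bits cannot predict the value of a random polynomial well, unless much is already known about the evaluation point.

\begin{lemma}\label{lem:entropy}
Let $\theta$ be uniform on $\Theta$, and let $H$ be a random vector with $I(\theta;H)<\infty$. Let $Q$ be uniform on $\mathcal Q_N$ and independent of $(\theta,H)$. If $Z$ is a measurable function of $(H,Q)$ with at most $2^b$ values, then
\[
h\big(Q(\theta)\mid\theta,H,Z\big)\ge-KN\big(1+I(\theta;H)\big)-\frac b{N^p}.
\]
\end{lemma}
\begin{proof}
Order the $M=N^p$ monomials of $\mathcal P_N$ in increasing lexicographic order. Call $A\in\mathcal P_N$ monic if its largest monomial has coefficient $1$. Every monic $A$ satisfies
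\begin{equation}\label{eq:monic}
\int_\Theta|A(\vartheta)|^{-1/(2N)}d\vartheta\le3^p .
\end{equation}
To see this, note that $\int_0^1|t-z|^{-1/2}dt<3$ for every $z\in\mathbb C$. Factor $A$ as a polynomial in $\vartheta_1$, with leading coefficient $A_1(\vartheta_2,\dots,\vartheta_p)$. There are fewer than $N$ linear factors, so H\"older's inequality bounds the integral over $\vartheta_1$ by $3|A_1|^{-1/(2N)}$. The polynomial $A_1$ is monic, and \eqref{eq:monic} follows by induction on $p$.

Let $\pi_H$ be the conditional law of $\theta$ given $H$, and let $D_H$ be its relative entropy with respect to the uniform law. Then $\mathbb E D_H=I(\theta;H)$, so $\pi_H$ almost surely has a density. Given $H$, draw $\theta^1,\dots,\theta^M$ independently from $\pi_H$ and independently of $Q$. Let $W_i$ be the $i\times i$ matrix of the first $i$ monomials evaluated at $\theta^1,\dots,\theta^i$, with $\det W_0=1$.

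Expansion along the last row gives $\det W_i=A_i(\theta^i)\det W_{i-1}$, where $A_i$ is monic and depends only on $\theta^1,\dots,\theta^{i-1}$. By induction, all these determinants are almost surely nonzero. Apply \eqref{eq:DV} with $\phi=-\frac1{2N}\ln|A_i|$ and use \eqref{eq:monic} to obtain
\[
\mathbb E\big[\ln|A_i(\theta^i)|\;\big|\;H,\theta^1,\dots,\theta^{i-1}\big]\ge-2N(D_H+p\ln3).
\]
Each $\ln|\det W_i|$ is bounded above, so expectations can be taken successively. This gives
\begin{equation}\label{eq:det}
\mathbb E\ln|\det W_M|\ge-2MN\big(I(\theta;H)+p\ln3\big).
\end{equation}

Write $\boldsymbol\theta=(\theta^1,\dots,\theta^M)$. Each $(\theta^i,H,Q)$ has the law of $(\theta,H,Q)$. Conditioning reduces entropy and entropy is subadditive, so
\begin{align*}
M\,h\big(Q(\theta)\mid\theta,H,Z\big)&\ge h\big(Q(\theta^1),\dots,Q(\theta^M)\mid\boldsymbol\theta,H,Z\big)\\
&=h(Q\mid\boldsymbol\theta,H,Z)+p\,\mathbb E\ln|\det W_M| .
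\end{align*}
The equality holds because $W_M$ maps the coefficients of each component of $Q$ to its values. Since $Q$ is independent of $(\boldsymbol\theta,H)$,
\[
h(Q\mid\boldsymbol\theta,H,Z)\ge h(Q)-b\ln2\ge-pMK_5N-b .
\]
Combining these bounds with \eqref{eq:det} and dividing by $M$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:digital}
There exists $K$ such that the following holds for the system \eqref{eq:hard}, all $b,k\ge1$, and all episode times as above. Let $\theta$ be uniform on $\Theta$. There is a random input, independent of $\theta$, that always produces episodes at $t_1,\dots,t_k$ and for which every digital estimator with $b$ bits satisfies
\[
\limsup_{i\to\infty}\|\hat\theta_i-\theta\|_\infty\ge\exp\big(-Kb^{1-\gamma^k}\big)
\]
with probability at least $1/2$. The estimator may use an independent random seed at no cost in memory.
\end{theorem}
\begin{proof}
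Let the $Q_j$ be uniform on $\mathcal Q_{N_j}$ and independent of each other and of $\theta$. The degrees chosen below depend only on $b$, $j$, and $p$. By conditioning on the seed, it suffices to treat deterministic estimators.

Put $I_j=I(\theta;H_j)$, so $I_0=0$. By \eqref{eq:transcript}, $Z_j$ is conditionally independent of $\theta$ given $H_{j-1}$. If $I_{j-1}$ is finite, the chain rule gives
\[
I_j=I_{j-1}+h(V_j\mid H_{j-1},Z_j)-h(V_j\mid\theta,H_{j-1},Z_j).
\]
The vector $V_j$ is a value of $\xi$ that is reachable from the origin. It therefore lies in $[-\frac14,\frac14]^p$, and the first entropy is nonpositive. By \eqref{eq:G} and $0<\Pi\le1$, the second entropy is at least $h(Q_j(\theta)\mid\theta,H_{j-1},Z_j)$. Lemma~\ref{lem:entropy} shows that both are finite and that, for some $K_6\ge1$,
\begin{equation}\label{eq:infoRecursion}
1+I_j\le K_6\Big(N_j(1+I_{j-1})+\frac b{N_j^p}\Big).
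\end{equation}

Let $U_j=(3K_6)^{p+1}b^{1-\gamma^j}$, which is nondecreasing in $j$ and satisfies $U_0\ge1$. Put $X_j=(b/U_{j-1})^{1/(p+1)}$. If $X_j\ge1$, let $N_j$ be the power of two in $(X_j,2X_j]$. Otherwise let $N_j=2$.

If $U_k\le b$, then $X_j\ge1$ for all $j\le k$, and induction in \eqref{eq:infoRecursion} gives
\[
1+I_j\le3K_6U_{j-1}^\gamma b^{1-\gamma}=U_j .
\]
By \eqref{eq:transcript}, $I(\theta;\hat\theta_i)\le U_k$ for all $i\ge t_k+2$. If $U_k>b$, the same bound holds because $\hat\theta_i$ takes at most $2^b$ values.

Let $\varepsilon=\frac12\mathrm e^{-2(U_k+1)}$, and let $\mathcal A_i$ be the event $\|\hat\theta_i-\theta\|_\infty\le\varepsilon$. Under the product of the marginal laws of $\theta$ and $\hat\theta_i$, this event has probability at most $2\varepsilon$. Apply \eqref{eq:DV} to the joint law, with $\phi=\ln(1/(2\varepsilon))$ on $\mathcal A_i$ and $\phi=0$ elsewhere. For $i\ge t_k+2$, it gives
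\[
\mathbb P(\mathcal A_i)\le\frac{U_k+\ln2}{\ln(1/(2\varepsilon))}\le\frac12 .
\]
If the upper limit of the error is less than $\varepsilon$, then $\mathcal A_i$ holds for all large $i$. By Fatou's lemma, this has probability at most $1/2$.
\end{proof}

\subsection{Continuous Estimators}

A real state can carry infinite mutual information, so a topological argument is needed. The next lemma is a variant of the Lebesgue covering and Hex theorems (cf. \cite{Gale1979,Karasev2012}). What matters here is that one fiber covers an entire factor.

\begin{lemma}\label{lem:fiber}
Let $\mathcal B^1,\dots,\mathcal B^M\subset\mathbb R^p$ be compact cubes, let $X=\prod_i\mathcal B^i$, and let $\phi:X\to\mathbb R^d$ be continuous, with $M\ge d+1\ge2$. Then there exist $i$ and $z$ such that the projection of $\phi^{-1}(z)$ to $\mathcal B^i$ is onto.
\end{lemma}
\begin{proof}
Suppose not. For each $z\in\phi(X)$ and each $i$, the projection of $\phi^{-1}(z)$ misses some point of $\mathcal B^i$. By compactness, $z$ has an open neighborhood whose preimage misses the same $M$ points. By the Lebesgue number lemma, there is $\delta_1>0$ such that, for every cube $O\subset\mathbb R^d$ of side at most $\delta_1$, the set $\phi^{-1}(O)$ projects onto none of the $\mathcal B^i$.

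For $i=1,\dots,d+1$, let $\mathcal O_i$ be the family of pairwise disjoint closed cubes
\[
\delta_1\Big(\mathbf n+\tfrac i{d+1}\mathbf 1+\big[\tfrac1{2(d+1)},1-\tfrac1{2(d+1)}\big]^d\Big),\qquad\mathbf n\in\mathbb Z^d .
\]
Each coordinate of a point excludes the point from at most one family. The $d+1$ families therefore cover $\mathbb R^d$.

For $O\in\mathcal O_i$, define $\Xi_i$ on $\phi^{-1}(O)$ to be a constant point of $\mathcal B^i$ that the projection of $\phi^{-1}(O)$ misses. Finitely many of these closed sets are nonempty, and they are disjoint. Tietze's theorem thus extends $\Xi_i$ to a continuous map $X\to\mathcal B^i$. For $i>d+1$, let $\Xi_i$ be any constant map.

By Brouwer's theorem, $(\Xi_1,\dots,\Xi_M)$ has a fixed point. That point belongs to $\phi^{-1}(O)$ for some $i\le d+1$ and $O\in\mathcal O_i$. Its $i$th component is then the point that $\phi^{-1}(O)$ misses, a contradiction.
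\end{proof}

\begin{theorem}\label{thm:continuous}
There exists $K$ such that the following holds for the system \eqref{eq:hard}, all $d,k\ge1$, and all episode times as above. For every continuous estimator of order $d$, some noise-free run with episodes at $t_1,\dots,t_k$ satisfies
\[
\limsup_{i\to\infty}\|\hat\theta_i-\theta\|_\infty\ge\exp\big(-(Kd)^{k/p}\big).
\]
For every piecewise continuous estimator of finite order, some such run satisfies $\hat\theta_i\not\to\theta$.
\end{theorem}
\begin{proof}
Let every $N_j$ equal the least power of two $N$ with $M\coloneqq N^p\ge d+1$. The proof constructs cubes $\mathcal B_j\subset\Theta$ of side $r_j>0$ and fixed values $H_j^\star$ with the following property: for every $\theta\in\mathcal B_j$, there exist $Q_1,\dots,Q_j\in\mathcal Q_N$ that produce $H_j=H_j^\star$. The induction starts with $\mathcal B_0=\Theta$.

Suppose that $\mathcal B_{j-1}$ has side $r$. Divide it into $M$ equal cubes, with centers $o^1,\dots,o^M$. Let $L_1,\dots,L_M\in\mathcal P_N$ be the Lagrange polynomials of this grid. In one variable, the sum of the absolute values of the coefficients of a Lagrange polynomial is at most
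\[
\max_{0\le i<N}\frac{2^{N-1}}{(r/N)^{N-1}\,i!\,(N-1-i)!}\le\Big(\frac4r\Big)^{N-1}\frac{N^N}{N!}\le\Big(\frac{4\mathrm e}r\Big)^N .
\]
For each $L_l$, this sum is therefore at most $A\coloneqq(4\mathrm e/r)^{pN}$, and the Lipschitz constant on $\Theta$, in the maximum norm, is at most $pNA$. Let $\mathcal B^i\subset\mathcal B_{j-1}$ be the cube centered at $o^i$ with side
\begin{equation}\label{eq:newSide}
r'=\frac{\mathrm e^{-K_5N}}{2pNMA}.
\end{equation}

For $\boldsymbol\vartheta=(\vartheta^1,\dots,\vartheta^M)\in X\coloneqq\prod_i\mathcal B^i$, the matrix $[L_l(\vartheta^i)]_{i,l}$ differs from the identity by at most $1/2$ in the maximum row sum norm. Hence there is a unique $Q_{\boldsymbol\vartheta}=\sum_lq_lL_l$, with $q_l\in\mathbb R^p$, such that
\[
Q_{\boldsymbol\vartheta}(\vartheta^i)=\Pi(\vartheta^i)\Gamma(o^i-\vartheta^i),\qquad i=1,\dots,M .
\]
It depends continuously on $\boldsymbol\vartheta$, and $\|q_l\|_\infty\le2r'$. Its coefficients are at most $2r'MA\le \mathrm e^{-K_5N}$ in absolute value, so $Q_{\boldsymbol\vartheta}\in\mathcal Q_N$. By \eqref{eq:G},
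\begin{equation}\label{eq:sameValue}
G_{Q_{\boldsymbol\vartheta}}(\vartheta^i)=\Gamma o^i,\qquad i=1,\dots,M .
\end{equation}

Let $\phi(\boldsymbol\vartheta)$ be the value of $Z_j$ determined by $H_{j-1}=H_{j-1}^\star$ and $Q_j=Q_{\boldsymbol\vartheta}$. For a continuous estimator, $\phi$ is continuous. Take $i$ and $z$ from Lemma~\ref{lem:fiber}, and set
\[
\mathcal B_j=\mathcal B^i,\qquad H_j^\star=(H_{j-1}^\star,z,\Gamma o^i).
\]
Given $\theta\in\mathcal B_j$, choose $Q_1,\dots,Q_{j-1}$ by the induction hypothesis. Choose $\boldsymbol\vartheta\in\phi^{-1}(z)$ with $\vartheta^i=\theta$, and let $Q_j=Q_{\boldsymbol\vartheta}$. Then $Z_j=z$, and $V_j=\Gamma o^i$ by \eqref{eq:sameValue}. This completes the induction.

By \eqref{eq:newSide}, $\Lambda(r_j)\le KN\Lambda(r_{j-1})$. Since $N\le2(d+1)^{1/p}$, it follows that $\Lambda(r_k)\le(Kd)^{k/p}$. By \eqref{eq:transcript}, the runs constructed for the different $\theta\in\mathcal B_k$ all produce the same estimates from time $t_k+2$ on. For one of two opposite corners of $\mathcal B_k$, the upper limit of the error is thus at least $r_k/2\ge \mathrm e^{-\Lambda(r_k)}$.

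For a piecewise continuous estimator, $X$ is a countable union of closed sets on which $\phi$ is continuous. By Baire's theorem, one of them contains a product of cubes of positive side. Apply Lemma~\ref{lem:fiber} to that product. The induction again yields $r_k>0$, which proves the last claim.
\end{proof}

\subsection{Results and Discussion}

The upper and lower bounds combine into the main result.

\begin{corollary}\label{cor:main}
Let Assumptions~\ref{ass:analytic} and~\ref{ass:observer} hold, with $\overline w=0$. There exist $c,K>0$ such that the following holds for all $k\ge1$, $\ell=\ln(1/\varepsilon)\ge3$, and $\mathcal T\ge K\ell$. Consider the estimators that guarantee $\limsup_i\|\hat\theta_i-\theta\|_\infty\le\varepsilon$ on all runs that have $k$ episodes with dwell time $\mathcal T$. Let $d^\star\ge1$ be the least order of a continuous one, and let $b^\star\ge1$ be the least number of bits of a digital one. Then
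\[
d^\star\le K\ell^{p/k},\qquad b^\star\le K\ell^{1/(1-\gamma^k)} .
\]
For the system \eqref{eq:hard}, with $T=3$ and $\mu=\mu_0$, also
\[
d^\star\ge c\,\ell^{p/k},\qquad b^\star\ge c\,\ell^{1/(1-\gamma^k)} .
\]
\end{corollary}
\begin{proof}
The dwell time makes the first term of \eqref{eq:upper} at most $\varepsilon/2$. The second term is at most $\varepsilon/2$ if $(cd)^{k/p}\ge2\ell$ or $cb^{1-\gamma^k}\ge2\ell$, respectively. Conversely, Theorems~\ref{thm:continuous} and~\ref{thm:digital} require $(Kd)^{k/p}\ge\ell$ and $Kb^{1-\gamma^k}\ge\ell$. Solve these inequalities for $d$ and $b$. The resulting constants are independent of $k$, because $p/k\le p$ and $1/(1-\gamma^k)\le p+1$.
\end{proof}

For example, with four parameters, the worst-case number of bits grows as $\ell^5$ with one episode, as $\ell^{25/9}$ with two, and as $\ell^{125/61}$ with three.

Solving the bounds of Corollary~\ref{cor:main} for $k$ gives the least number of episodes needed for \eqref{eq:hard}, under the same conditions. For a continuous estimator of large order $d$, it is
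\[
k=\frac{p\,\ln\ln(1/\varepsilon)}{\ln d+O(1)}+O(1).
\]
A digital estimator needs a number of bits of order $\ln(1/\varepsilon)$ just to hold its answer. With $A\ln(1/\varepsilon)$ bits, for a fixed and sufficiently large $A$, the least number of episodes is
\[
k=\frac{\ln\ln\ln(1/\varepsilon)}{\ln(1+1/p)}+O(1).
\]

\begin{remark}
The lower bounds also apply to state estimation. Append to \eqref{eq:hard} an unmeasured state $\omega\in[-\frac14,\frac14]^p$ with $\dot\omega=-a\omega+\theta$. The assumptions still hold and the data are unchanged. Since $a\omega\to\theta$, any estimate of $\omega$ gives an estimate of $\theta$, and the bounds transfer up to the factor $a$. The regressor of the enlarged system contains an identity block, so the rank condition of \cite[Assumption~3]{Ogri2023} holds along every true or estimated trajectory.
\end{remark}

\begin{remark}
The lower bounds are worst-case statements over the class, and particular systems, such as those that admit a linear regression, are much easier. The proofs use three features of the problem. The estimator does not choose the input. An episode spans more than one sampling period. Finally, the system \eqref{eq:hard} is contracting but is not observable for every input, as is permitted in \cite{Ogri2023}.
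\end{remark}

\section{Conclusion}\label{section:conclusion}

For analytic affine systems with an analytic contracting known-parameter observer, and for noise-free, sufficiently separated episodes, this paper determines the worst-case memory needed to reach a given accuracy from $k$ episodes of excitation. The bounds for continuous and for digital estimators are sharp up to factors independent of $k$. They are attained by interpolating the monitoring signals of a bank of observers and purging the bank at fixed times. In the worst case, no piecewise continuous estimator of finite order converges exactly after finitely many episodes, whereas infinitely many episodes suffice.

Two questions remain open. The first is the optimal tradeoff when the dwell time is much shorter than $\ln(1/\varepsilon)$, so that the observer transient cannot be neglected. The second is whether the same rates can be reached without the global optimization in \eqref{eq:update}, whose computational cost is not counted here.

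\end{document}
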